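# Identifiability of Generic Reservoirs from Earthquake Times and a Single Well in a Nonlinear PDE-ODE Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of induced seismicity depend on the shape of the reservoir and on diffusivity and friction fields that cannot be measured directly. This paper recovers them from two scalar signals: the flow rate of one well and the occurrence times of the earthquakes in a region around it. No locations, magnitudes or pressures are used. The model is pressure diffusion in a closed two- or three-dimensional reservoir, cascaded with a point-wise Dieterich equation. The record is infinitely long. The flow has bounded rate and net volume and is persistently exciting, which an arbitrarily small random dither ensures.

Suppose that the diffusivity is smooth and the pressure is approximately controllable from the well. Among all models with smooth diffusivity, the record then almost surely determines the entire domain, its diffusivity tensor, and the friction fields in the monitored region. The only ambiguities are the unit of pressure and a change of variables with constant Jacobian, which is a similarity for isotropic models. For measurable diffusivities, the monitored region and its coefficients are determined in the same sense among controllable models. Controllability is generic on every Lipschitz domain and cannot be dropped. For a known asymmetric geometry, known compressibility and a compact class of smooth isotropic models, we also obtain a convergent observer of the point-wise seismicity rate. No rate of convergence is claimed.

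## 1 Introduction

Systems that couple a Partial Differential Equation (PDE) with Ordinary Differential Equations (ODEs) have coefficients that vary in space, yet they are usually operated through a few actuators and sensors. A linear system with one input and one output reveals only a transfer function, which is far less than a field in two or three variables. The situation can be different when a nonlinear ODE is attached to every point of the domain. A spatial average of its solutions contains products of the local responses, and so retains information on how these are distributed.

This question is central to the seismicity induced by fluid injection and extraction. The seismicity rate (SR) is commonly modelled by Dieterich's law [2], driven by a diffusing pore pressure [3]. The coefficients are calibrated on earthquake catalogs, as in the Groningen gas field [4]. Spatial information is normally drawn from the event locations, whose migration is also used to estimate permeability [5].

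Gutiérrez-Oribio and Stefanou [1] studied the cascade of a diffusion equation and a point-wise Dieterich equation as a control system. Because its coefficients are uncertain, they designed a robust controller that measures only regional averages, and they proved tracking under a boundedness assumption on the well rates. Feedback from discrete events was tested numerically in [6]. These works leave a basic question open. Hazard depends on where the seismicity occurs, while the controller sees only its regional total. Can two different reservoirs, with different hazard maps, give the same total under every operation of the wells?

Known uniqueness theorems use richer data. The boundary control method [7, 8] recovers a manifold from spectral data on its boundary or on an open set. For diffusion equations, one experiment can suffice if the source encodes infinitely many spatial profiles and the solution is observed on an open set or a boundary patch [9, 10]. Nonlinearity is known to help [11]. In particular, Tzou [12] needs only one receiver for a semilinear wave equation, although his sources range over an open set. In a different setting, the preprint [13] recovers a geometry from heat tensors associated with a scalar process. We know of no earlier result that determines a multidimensional domain and its diffusion coefficients from one fixed source and one unlocated counting process.

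In this work we prove such a result for the model of [1]. We first identify the invariant of the reservoir that the earthquake times determine (Theorem 1). If the pressure is controllable from the well, this invariant determines the monitored region with its coefficients, up to an explicit change of variables. For smooth diffusivities it determines the whole reservoir, including the part where no event is recorded (Theorem 2). Controllability from one well is generic (Theorem 3). These facts yield an observer of the point-wise SR on compact classes of models (Theorem 4).

The main difficulty is that every point has its own unknown relaxation time, sensitivity and pressure response, and only their mixture is observed. We separate them by continuing the Volterra kernels to a pole in the sum of all input frequencies. The other steps adapt known ideas:

- fading memory [14] and the uniqueness of a signal with a given triple correlation [15];
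- embeddings by eigenfunctions or solutions [16, 17], and the rigidity of maps that intertwine diffusions [18];
- the boundary control method [7, 8];
- spectral genericity through perturbations and analytic paths [19, 20].

Section 2 states the model and assumptions, and Section 3 the results. Section 4 gives two examples and discusses limitations. Section 5 concludes. All proofs are in the appendices.

**Notation:** The indicator of a set $O$ is $\chi_O$ and its volume is $|O|$. On the reservoir $V$ we use the normalized measure $dm=dx/|V|$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(V,m)$. For $O\subset V$, $L^2(O)$ is the subspace of functions vanishing outside $O$. A tilde marks the objects of a second reservoir of the same dimension. The constant $C$ may change from line to line.

## 2 Problem Statement

The pressure change $u$ in $V\subset\mathbb R^{n_d}$, $n_d\in\{2,3\}$, satisfies

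$$
u_t=\nabla\cdot\big(c(x)\nabla u\big)+\frac{\chi_{V^*}(x)}{\beta|V^*|}\,Q(t),\qquad c\nabla u\cdot\hat e=0\ \text{ on }\partial V. \tag{1}
$$

Here $c$ is the hydraulic diffusivity, $\beta>0$ the compressibility, $\hat e$ the unit normal, $V^*$ the source region of the well and $Q$ its flow rate. In a monitored region $V_R$, the SR density obeys

$$
R_t=R\,\big\{\gamma(x)u_t-\gamma_2(x)\,[R-R^*(x)]\big\}. \tag{2}
$$

We call $\gamma$, $\gamma_2$ and the background rate $R^*$ the *friction fields*. This is the model of [1] with one active well and time-independent $\gamma_2$. The sign of $\gamma$, which is known and constant in [1], may here be unknown and vary in space.

**Assumption 1.** $V_R\subset V$ are bounded connected Lipschitz domains, possibly equal. The set $V^*$ is a smooth, connected and simply connected domain with $\overline{V^*}\subset V_R$.

**Assumption 2.** The matrix $c$ is measurable, symmetric, bounded and uniformly positive definite on $V$. The friction fields are measurable, and $|\gamma|,\gamma_2,R^*$ lie between positive constants on $V_R$.

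A *reservoir* is a tuple $\Sigma=(V,V_R,V^*,\beta,c,\gamma,\gamma_2,R^*)$ satisfying Assumptions 1–2. Let $A=-\nabla\cdot c\nabla$ be its Neumann operator. We call $\Sigma$

- *smooth* if $c\in C^\infty(V)$, with no further condition on $\partial V$ or the friction fields;
- *isotropic* if $c$ is scalar;
- *controllable* if no eigenfunction of $A$ has zero average over $V^*$.

The last property is Fattorini's criterion [21] for the approximate controllability of (1). It forces all eigenvalues to be simple.

**Assumption 3.** The initial data are deterministic, with $u^0\in D(A)$ and $\log R^0\in L^\infty(V_R)$. There are constants $L_Q,L_{\rm net}$ such that $|Q(t)|\le L_Q$ and $|\int_0^tQ\,ds|\le L_{\rm net}$ for all $t\ge0$.

**Assumption 4.** The number $N(t)$ of events up to time $t$ is a counting process with intensity

$$
y(t)=\int_{V_R}R(x,t)\,dx, \tag{3}
$$

relative to a filtration for which $Q$ is progressively measurable.

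For a deterministic schedule, $N$ is a Poisson process. Causal feedback from the catalog is also allowed.

A *history* is a function $q$ on $(-\infty,0)$ with

$$
\|q\|_{\mathcal Q}:=\|q\|_\infty+\sup_{\tau>0}\Big|\int_{-\tau}^0q\,ds\Big|<\infty .
$$

The ball $\mathcal Q_L=\{\|q\|_{\mathcal Q}\le L\}$ is compact and metrizable in the weak-* topology of $L^\infty$, which we use throughout. Put $Q=0$ for negative times and $Q^t(s)=Q(t+s)$ for $s<0$. Then $Q^t\in\mathcal Q_L$ with $L=L_Q+2L_{\rm net}$. Let $\Omega$ be the set of limit points of $Q^t$ as $t\to\infty$.

**Assumption 5** (persistent excitation). Almost surely, there is a history $q_0$ such that, for every bounded compactly supported $p$, we have $q_0+\theta p\in\Omega$ for all sufficiently small $|\theta|$.

**Proposition 1.** *Let $Q_0$ be a deterministic schedule with bounded rate and net volume. Let $\xi$ be the stationary Markov process that switches between $\pm1$ at unit rate. For every $\varepsilon>0$, the schedule*

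$$
Q(t)=Q_0(t)+\varepsilon\,[\xi(t)-\xi(t-1)]
$$

*has bounded rate and net volume and satisfies Assumption 5.*

*Proof.* See Appendix A.4. ∎

The objective is to recover $\Sigma$ from one realization of $(Q,N)$. The initial state and every entry of $\Sigma$, including the three sets, are unknown.

**Remark 1.** The bounds on the flow, and the position of the well inside the monitored region, correspond to Assumptions 1 and 4 of [1]. The dither in Proposition 1 requires no knowledge of the reservoir, and it changes the net volume by at most $2\varepsilon$.

## 3 Identification from Earthquake Times

Nittka [22] proved that Neumann solutions on a Lipschitz domain, with measurable coefficients and a right-hand side in $L^p$, $p>n_d/2$, are Hölder continuous up to the boundary. He also proved that $e^{-tA}$ is strongly continuous on $C(\overline V)$. Since $n_d\le3$, it follows that

$$
D(A)\ \text{embeds in a Hölder space on }\overline V\ \text{and is dense in }C(\overline V). \tag{4}
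$$

Let $b=\chi_{V^*}/m(V^*)$, and let $\psi_\lambda$ be the orthogonal projection of $b$ onto $\ker(A-\lambda)$. Thus $\psi_0=1$, and $\psi_\lambda=0$ if $\lambda$ is not an eigenvalue. The impulse response at $x\in\overline V$ and its Laplace transform are

$$
h_x(t)=(e^{-tA}b)(x),\qquad H_x(z)=\sum_\lambda\frac{\psi_\lambda(x)}{z+\lambda},
$$

with $h_x=0$ for $t<0$. By (4), $h_x$ is real analytic for $t>0$ and $H_x$ is meromorphic. Moreover, $x\mapsto H_x$ is continuous into the space of holomorphic functions on $\mathbb C\setminus(-\infty,0]$, with locally uniform convergence.

Set $a=\gamma_2R^*$ and $\alpha=\gamma/(\beta|V|)$. The *signature* $\mu$ of the reservoir is the image of the measure $R^*dx$ on $V_R$ under the map

$$
x\longmapsto\big(a(x),\ \alpha(x)H_x\big). \tag{5}
$$

It records how much background seismicity has each relaxation rate and each transfer function. It makes no reference to position.

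The response of the reservoir to a history $q$ is defined by

$$
\begin{gathered}
\Delta_q(x,\tau)=\alpha(x)\int_0^\infty[h_x(s)-h_x(s-\tau)]\,q(-s)\,ds,\\
\mathcal R(q)=R^*\Big(\int_0^\infty a\,e^{-a\tau-\Delta_q(\cdot,\tau)}d\tau\Big)^{-1},\qquad
\mathcal Y(q)=\int_{V_R}\mathcal R(q)\,dx .
\end{gathered}\tag{6}
$$

To test a candidate $\tilde\Sigma$, we compare observed and predicted counts over times with similar flow histories. Fix a countable base $(\mathcal O_i)_{i\ge1}$ of open sets of $\mathcal Q_L$, and let $T_i(t)=\int_0^t\chi_{\mathcal O_i}(Q^s)\,ds$. The *misfit* is

$$
E_t(\tilde\Sigma)=\sup_{i\ge1}\ \sup_{r\le t}\ \frac{\left|\int_0^r\chi_{\mathcal O_i}(Q^s)\,\big[dN(s)-\tilde{\mathcal Y}(Q^s)\,ds\big]\right|}{i\,[1+T_i(r)]^{3/4}} . \tag{7}
$$

It depends only on the candidate and on the record up to time $t$.

**Theorem 1.** *Let the record be generated by $\Sigma$ under Assumptions 1–5. With probability one, simultaneously for all reservoirs $\tilde\Sigma$,*

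$$
\sup_{t\ge0}E_t(\tilde\Sigma)<\infty\quad\Longleftrightarrow\quad\tilde\mu=\mu .
$$

*Proof.* See Appendix A. ∎

Nothing beyond the signature can be recovered. Indeed, $\mathcal Y$ depends only on $\mu$, and a reservoir started at rest has $y(t)=\mathcal Y(Q^t)$. The next theorem recovers the geometry from the signature.

**Theorem 2.** *Let $\Sigma$ be controllable, let $\tilde\Sigma$ be a reservoir with $\tilde\mu=\mu$, and put $J=|V|/|\tilde V|$.*

1. *If $\tilde\Sigma$ is controllable, there is a bi-Lipschitz map $\Phi$ of $\tilde V_R$ onto $V_R$, with $\Phi(\tilde V^*)=V^*$, such that almost everywhere in $\tilde V_R$*

$$
|\det D\Phi|=J,\qquad D\Phi\,\tilde c\,D\Phi^{\top}=c\circ\Phi, \tag{8}
$$

$$
\frac{\tilde\gamma}{\tilde\beta}=\frac{\gamma\circ\Phi}{J\beta},\qquad \tilde\gamma_2=\frac{\gamma_2\circ\Phi}{J},\qquad \tilde R^*=J\,R^*\circ\Phi . \tag{9}
$$

2. *If both reservoirs are smooth, then $\tilde\Sigma$ is automatically controllable. Moreover, $\Phi$ extends to a bi-Lipschitz map of $\tilde V$ onto $V$ that satisfies (8) in $\tilde V$.*

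3. *If, in either case, both reservoirs are isotropic, then $\Phi$ is a Euclidean similarity of ratio $J^{1/n_d}$.*

*Conversely, any two reservoirs related by a map as in item 2 have the same signature.*

*Proof.* See Appendix B. ∎

**Remark 2.** For isotropic models, the remaining freedom is the choice of a Cartesian frame and of units of length and pressure. If the well volume $|V^*|$ and $\beta$ are known, then $J=1$. A smooth controllable reservoir is then determined up to congruence among all smooth isotropic reservoirs, however small $V_R$ is. The result resembles the uniqueness of minimal realizations [23], but no observability hypothesis is needed.

**Theorem 3.** *Fix $V$ and $V^*$ as in Assumption 1. There is a positive scalar $c_1\in C^\infty(\overline V)$ such that, for every $c$ as in Assumption 2, the diffusivity $(1-\tau)c+\tau c_1\mathbb I$ is controllable for all but countably many $\tau\in[0,1]$. In the uniform topology, the controllable diffusivities form a dense $G_\delta$ set among all diffusivities, and also among the smooth, the isotropic, and the smooth isotropic ones.*

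*Proof.* See Appendix C. ∎

### Observation of the point-wise seismicity rate

Suppose now that $V$, $V_R$, $V^*$ and $\beta$ are known, while the coefficient fields are not.

**Assumption 6.** The identity is the only isometry preserving $V$, $V_R$ and $V^*$. The true reservoir belongs to a known set $\mathcal K$ of smooth isotropic reservoirs with these sets and this $\beta$. The set $\mathcal K$ is compact for the $L^\infty$ convergence of $(c,\gamma,\gamma_2,R^*)$.

At time $t$, choose any $\hat\Sigma_t\in\mathcal K$ with $E_t(\hat\Sigma_t)\le\inf_{\mathcal K}E_t+1$. Let $\hat R(t)$ be the field $\mathcal R(Q^t)$ computed with this model.

**Theorem 4.** *Let $\Sigma$ be controllable and let Assumptions 1–6 hold. Almost surely, as $t\to\infty$, the coefficients of $\hat\Sigma_t$ converge in $L^\infty$ to those of $\Sigma$, and*

$$
\|\hat R(t)-R(t)\|_{L^\infty(V_R)}\longrightarrow0 .
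$$

*Proof.* See Appendix D. ∎

## 4 Two Model Reservoirs

### 4.1 Scenario 1: A rectangular reservoir

Let $V_R=V=\prod_i(0,\ell_i)$, with constant isotropic coefficients, and let the numbers $\ell_i^{-2}$ be rationally independent. The eigenfunctions $\prod_i\cos(\pi k_ix_i/\ell_i)$ then have distinct eigenvalues. Let $V^*$ be a ball of radius $r$ whose center $x^*$ has all ratios $x_i^*/\ell_i$ irrational. The average of an eigenfunction $\phi$ over $V^*$ equals $\phi(x^*)\ne0$ times a nonzero entire function of $r$. Hence the reservoir is controllable for all but countably many radii.

This example shows where the information lies. The linearization of (1)–(3) at rest is

$$
\frac{d}{dt}\delta y=-a\,\delta y+\frac{R^*\gamma}{\beta}\,Q,
$$

which depends neither on the shape nor on the diffusivity. By (A.4) below, the second-order response involves

$$
\int_VH_x(z_1)H_x(z_2)\,dm=\sum_\lambda\frac{\|\psi_\lambda\|_2^2}{(z_1+\lambda)(z_2+\lambda)} .
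$$

It reveals the spectrum, which in general does not determine a domain [24]. The higher orders supply the rest. By Theorems 1–2, every smooth isotropic model with bounded misfit is a box with the same proportions, constant coefficients and the same relative well position.

### 4.2 Scenario 2: A radially symmetric reservoir

Let $V$, $V_R$ and $V^*$ be concentric balls and let $c$ be a scalar constant. Then $H_x$ depends only on $|x|$, and the reservoir is not controllable. Take constant friction fields, except on two small patches in disjoint spherical shells of $V_R$. Rotating one patch about the center does not change the signature, but it changes the distance between the patches. The two reservoirs are not similar, so the controllability hypothesis of Theorem 2 cannot be dropped.

### 4.3 Comparison and limitations

In [9, 10, 12], the sources span an infinite-dimensional space of spatial profiles. Here the source has one fixed and unknown profile, and the observation is a single random sequence of times. The cost is an infinitely long record and a generic spectral hypothesis.

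The theorems give no stability estimate. The proof uses analytic continuation and kernels of all orders, so severe ill-conditioning should be expected. No claim is made about the resolution available from a field catalog of a few hundred events.

The model has a closed boundary, a constant compressibility and time-independent coefficients. It neglects aftershock triggering and poroelastic stress transfer, and the bound on the net volume excludes indefinite depletion. Friction outside $V_R$ does not affect the record. For diffusivities that are only measurable, the exterior of $V_R$ is not recovered here, and uniqueness is proved only among controllable models.

## 5 Conclusions

Under persistent excitation, the times of the induced earthquakes determine the signature of a reservoir governed by (1)–(2). For a generic smooth diffusivity, the signature determines the domain, the diffusivity and the monitored friction fields among smooth models, up to the transformations (8)–(9). The regional SR used for feedback in [1] therefore contains, in principle, the point-wise field over which it averages. Quantitative stability, the design of informative well schedules and the treatment of aftershocks remain open.

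## Appendix A. Proof of Theorem 1

We first show that the initial state is forgotten. We then show that the record determines $\mathcal Y$, and that $\mathcal Y$ determines $\mu$.

### A.1 Fading memory

The semigroup contracts $L^\infty$, has a spectral gap $\omega>0$, and maps $L^2$ boundedly into $D(A)$ at time one. With (4), this gives

$$
\Big\|e^{-tA}f-\int_Vf\,dm\Big\|_\infty\le Ce^{-\omega t}\|f\|_\infty . \tag{A.1}
$$

Thus the kernel $h_x(s)-h_x(s-\tau)$ differs from $\chi_{[0,\tau]}(s)$ by a function whose $L^1$ norm is bounded uniformly in $x$ and $\tau$. Hence $|\Delta_q|\le C\|q\|_{\mathcal Q}$.

By dominated convergence, $\mathcal Y$ is weak-* continuous on every ball of histories. It is also real analytic on every finite-dimensional affine space of histories. Indeed, the $\tau$-integral in (6) is entire in the coordinates, and it is uniformly bounded and bounded away from zero in a complex neighborhood of each real point.

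The function $Z=R^*/R$ solves $Z_t=a-(a+\gamma u_t)Z$. This gives the usual integral form of Dieterich's law [25]:

$$
Z(t)=Z(0)e^{-at-\gamma[u(t)-u^0]}+\int_0^ta\,e^{-a\tau-\gamma[u(t)-u(t-\tau)]}\,d\tau .
$$

By Duhamel's formula and (A.1),

$$
\gamma[u(t)-u(t-\tau)]=\Delta_{Q^t}(\cdot,\tau)+O(e^{-\omega(t-\tau)}),\qquad 0\le\tau\le t.
$$

Therefore $Z$ lies between positive deterministic constants and, for some $\omega'>0$,

$$
\|R(t)-\mathcal R(Q^t)\|_\infty+|y(t)-\mathcal Y(Q^t)|\le Ce^{-\omega't}. \tag{A.2}
$$

### A.2 From the record to the response

The martingale $M_i(t)=\int_0^t\chi_{\mathcal O_i}(Q^s)(dN-y\,ds)$ has predictable variation at most $CT_i(t)$. Apply Doob's inequality up to the time when $T_i$ reaches $2^k$, and sum over $k\ge0$. This gives

$$
\mathbb E\sup_{t\ge0}\frac{M_i(t)^2}{[1+T_i(t)]^{3/2}}\le C\sum_{k\ge0}2^k\,2^{-3k/2},
$$

uniformly in $i$. Multiplying by $i^{-2}$, summing over $i$ and using (A.2), we obtain $\sup_tE_t(\Sigma)<\infty$ almost surely. Fix a realization for which this bound and Assumption 5 hold. If $\tilde\mu=\mu$, then $\tilde{\mathcal Y}=\mathcal Y$, and the misfit of $\tilde\Sigma$ is bounded.

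Conversely, let the misfit of $\tilde\Sigma$ be bounded. Suppose that $\tilde{\mathcal Y}(q)\ne\mathcal Y(q)$ for some $q\in\Omega$. Choose $\mathcal O_i\ni q$ on which $\tilde{\mathcal Y}-\mathcal Y$ has a fixed sign and modulus at least $\delta>0$. The path $t\mapsto Q^t$ is uniformly continuous, because $Q$ is bounded and translations are continuous in $L^1$. Since $q$ is a limit point, $T_i(t)\to\infty$. Then

$$
E_t(\tilde\Sigma)+E_t(\Sigma)\ge\frac{\delta\,T_i(t)}{i\,[1+T_i(t)]^{3/4}}\longrightarrow\infty,
$$

a contradiction. Thus $\tilde{\mathcal Y}=\mathcal Y$ on $\Omega$.

By Assumption 5 and analyticity in $\theta$, the two responses agree at $q_0+p$ for every bounded compactly supported $p$. Given any history $q$, take $p=(q-q_0)\chi_{[-T,0]}$. As $T\to\infty$, the histories $q_0+p$ stay in a fixed ball and converge to $q$. Hence

$$
\tilde{\mathcal Y}(q)=\mathcal Y(q)\quad\text{for every history }q. \tag{A.3}
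$$

### A.3 From the response to the signature

Write $(a,g)$ for the variables of the signature, and let $\nu=\mu-\tilde\mu$. This signed measure is carried by a compact set $K$ of pairs with $a\in[a_-,a_+]\subset(0,\infty)$, where $g$ is a nonzero real multiple of some $H_x$ or $\tilde H_{\tilde x}$. We show that (A.3) implies $\nu=0$.

*Step 1: Volterra kernels.* Take $q(s)=\sum_{k=1}^n\theta_ke^{z_ks}$ with $z_k>0$. At a point with parameters $(a,g)$, put

$$
v(t)=\sum_k\theta_kg(z_k)e^{z_kt},\qquad Y(t)=\int_0^\infty a\,e^{-a\tau+v(t-\tau)}\,d\tau .
$$

Then $\Delta_q(\tau)=v(0)-v(-\tau)$ and $\dot Y=a(e^v-Y)$. Consequently,

$$
\frac{\mathcal R(q)}{R^*}=\frac{e^{v(0)}}{Y(0)}=1+\frac1a\,\frac{d}{dt}\log Y\Big|_{t=0}.
$$

For $I\subset\{1,\dots,n\}$, let $z_I=\sum_{k\in I}z_k$. At $\theta=0$ we have $Y=1$, and the mixed derivative of $Y$ in the variables $\theta_k$, $k\in I$, equals

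$$
\frac{a}{a+z_I}\,e^{z_It}\prod_{k\in I}g(z_k).
$$

The chain rule for $\log Y$ therefore gives

$$
\partial_{\theta_1}\cdots\partial_{\theta_n}\mathcal Y\big|_{\theta=0}=(z_1+\dots+z_n)\int P_n(a,z)\prod_{k=1}^ng(z_k)\,d\mu, \tag{A.4}
$$

where

$$
P_n(a,z)=\frac1a\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\frac{a}{a+z_I}
$$

and $\pi$ runs over the partitions of $\{1,\dots,n\}$. The partition with one block contributes $1/(a+z_1+\dots+z_n)$. No other term contains the full sum.

By (A.3), the function $F_n(z)=\int P_n\prod_kg(z_k)\,d\nu$ vanishes for positive $z_k$. It is holomorphic on

$$
\mathcal U=\{z\in\mathbb C^n:\ z_I\notin(-\infty,0]\text{ for all }I\ne\emptyset\}.
$$

This open set is connected, since each ray $z+t(1,\dots,1)$, $t\ge0$, stays in $\mathcal U$ and reaches the convex set where all $\operatorname{Re}z_k>0$. Hence $F_n=0$ on $\mathcal U$.

*Step 2: the pole in the total frequency.* Let $n\ge2$. Fix $z_1,\dots,z_{n-1}$ with all nonempty partial sums nonreal, and put $z_n=\zeta-z_1-\dots-z_{n-1}$. For $\zeta$ in a thin strip around the real axis, every nonempty proper partial sum of $z_1,\dots,z_n$ is nonreal. In this strip the integrand of $F_n$ is therefore holomorphic in $\zeta$, apart from the factor $1/(a+\zeta)$ in the one-block term.

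For an integer $l\ge0$, integrate $\zeta^lF_n$ along a rectangle in the strip that surrounds $[-a_+,-a_-]$. The result is zero, since $z\in\mathcal U$ at all but two points of the contour. Fubini's theorem and the residue theorem give

$$
\int a^l\,g(z_1)\cdots g(z_{n-1})\,g(-a-z_1-\dots-z_{n-1})\,d\nu=0 . \tag{A.5}
$$

By continuity, (A.5) holds whenever $z_1,\dots,z_{n-1}$ and their total sum are nonreal.

*Step 3: a dense algebra.* Let $\mathcal A$ be the complex span of the functions $a^lg(z_1)\cdots g(z_j)$ on $K$, where $l,j\ge0$ and the $z_k$ are nonreal with sum zero. It is a unital algebra. It is closed under conjugation because $\overline{g(z)}=g(\bar z)$. Adding one nonreal frequency $w$ in (A.5), we obtain

$$
\int f(a,g)\,g(w)\,g(-a-w)\,d\nu=0\qquad\text{for all }f\in\mathcal A. \tag{A.6}
$$

The algebra separates the points of $K$. Suppose that $(a_1,g_1)$ and $(a_2,g_2)$ are not separated. Then $a_1=a_2$, and the meromorphic function $\varrho=g_2/g_1$ satisfies

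$$
\varrho(z)\varrho(-z)=1,\qquad \varrho(z_1)\varrho(z_2)\varrho(-z_1-z_2)=1 .
$$

Thus $\varrho(z_1+z_2)=\varrho(z_1)\varrho(z_2)$, and $\varrho(z)=e^{-t_0z}$. The number $t_0$ is real because $\varrho$ is real on the positive axis.

If $t_0\ne0$, one impulse response is a delayed multiple of the other, so it vanishes on $(0,|t_0|)$. This is impossible, since each impulse response is analytic for $t>0$ and tends to one. Hence $g_1=g_2$.

By the Stone–Weierstrass theorem, (A.6) implies that the measure $g(w)g(-a-w)\,d\nu$ is zero. No $g$ vanishes identically, so the open sets $\{g(w)g(-a-w)\ne0\}$ cover $K$ as $w$ varies. Therefore $\nu=0$, and Theorem 1 is proved. ∎

### A.4 Proof of Proposition 1

The dither and its time integral are bounded by $2\varepsilon$. Choose $t_k\to\infty$ with $t_{k+1}-t_k\to\infty$ such that $Q_0^{t_k}$ converges to some $q_0$.

Step functions with values $\pm1$ are weak-* dense in the unit ball of $L^\infty(-\infty,0)$. Each nonempty open subset of this ball therefore contains all its elements that are sufficiently $L^1$-close, on some interval $[-T,0]$, to one such step function. Given the past up to $t_k-T-1$, the path $\xi(t_k+\cdot)$ has this property with probability bounded below. Apply the conditional Borel–Cantelli lemma to a countable base. Almost surely, every element of the unit ball is a limit point of these paths.

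For bounded compactly supported $p$, the function $P=\sum_{j\ge0}p(\cdot-j)$ is bounded on $(-\infty,0)$ and satisfies $P-P(\cdot-1)=p$. For small $|\theta|$, the function $\theta P/\varepsilon$ is in the unit ball. Hence $q_0+\theta p\in\Omega$. ∎

## Appendix B. Proof of Theorem 2

We construct $\Phi$ by matching transfer functions, and show that it preserves the differential equation. In the smooth case we then continue it beyond the monitored region.

### B.1 Construction of the map

Since $\Sigma$ is controllable, the span $\mathcal S$ of the $\psi_\lambda$ contains all eigenfunctions. It is dense in $D(A)$, in $H^1(V)$ and, by (4), in $C(\overline V)$. The values $\psi_\lambda(x)$ are the residues of $H_x$. Hence $x\mapsto H_x$ is a homeomorphism of $\overline V$ onto its image.

The factor $\alpha$ in (5) is the residue of $\alpha H_x$ at zero. Thus $\mu$ determines the image of $R^*dx$ under $x\mapsto(a,\alpha,H_x)$. The last marginal of this measure has support $\{H_x:x\in\overline{V_R}\}$. The same statements hold for $\tilde\Sigma$.

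It follows that there is a continuous surjection $\Phi:\overline{\tilde V_R}\to\overline{V_R}$ with $\tilde H_{\tilde x}=H_{\Phi(\tilde x)}$. Taking residues,

$$
\tilde\psi_\lambda=\psi_\lambda\circ\Phi\qquad\text{for all }\lambda\ge0 . \tag{B.1}
$$

The image of $\tilde R^*d\tilde x$ under $(\tilde a,\tilde\alpha,\Phi)$ equals the image of $R^*dx$ under $(a,\alpha,\mathrm{id})$. The latter is carried by a graph over $V_R$, so

$$
\Phi_*(\tilde R^*d\tilde x)=R^*dx,\qquad \tilde a=a\circ\Phi,\qquad \tilde\alpha=\alpha\circ\Phi\quad\text{a.e.} \tag{B.2}
$$

In particular, composition with $\Phi$ is bounded from $L^p(V)$ to $L^p(\tilde V_R)$. Summing (B.1) in $L^2$ gives $\tilde b=b\circ\Phi$, that is,

$$
\tilde m(\tilde V^*)=m(V^*),\qquad \Phi^{-1}(V^*)=\tilde V^*\ \text{up to a null set}. \tag{B.3}
$$

### B.2 Transformation of the equation

Write $\Gamma(f,g)=c\nabla f\cdot\nabla g$ and $\Gamma(f)=\Gamma(f,f)$.

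**Lemma 1.** *Let $\Sigma$ be controllable and let $W\subset\tilde V$ be open. Let $\Phi:W\to\overline V$ be a continuous map that satisfies (B.1) and $\Phi_*(d\tilde x)\le C\,dx$.*

*(a) For $f\in D(A)$, we have $f\circ\Phi\in H^1_{\rm loc}(W)$ and $-\nabla\cdot\tilde c\nabla(f\circ\Phi)=(Af)\circ\Phi$ in $W$.*

*(b) For $f,g\in H^1(V)$, the compositions are in $H^1(W)$ and $\tilde\Gamma(f\circ\Phi,g\circ\Phi)=\Gamma(f,g)\circ\Phi$. In particular, $D\Phi\,\tilde c\,D\Phi^\top=c\circ\Phi$.*

*(c) If $\Phi$ is a locally bi-Lipschitz homeomorphism of a connected open set $\tilde O\subset W$ onto an open set $O\subset V$, then $|\det D\Phi|$ is constant on $\tilde O$.*

*Proof.* If $-\nabla\cdot\tilde c\nabla v=F$ in $W$ and $\zeta\in C_c^\infty(W)$, testing with $\zeta^2v$ gives

$$
\int_W\zeta^2|\nabla v|^2\le C_\zeta\int_W\big(v^2+|vF|\big). \tag{B.4}
$$

(a) For $f\in\mathcal S$, the claim follows from (B.1). It extends to $D(A)$ by density and (B.4).

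(b) Let $f\in\mathcal S$, and put $F=2fAf-2\Gamma(f)\in L^1(V)$. The product rule gives $\int\Gamma(f^2,\varphi)=\int F\varphi$ for every bounded $\varphi\in H^1(V)$. Taking $\varphi=e^{-tA}\varphi_0$ with $\varphi_0$ bounded, we get $Ae^{-tA}f^2=e^{-tA}F$. By (a), the functions $v^{(t)}=(e^{-tA}f^2)\circ\Phi$ satisfy

$$
-\nabla\cdot\tilde c\nabla v^{(t)}=(e^{-tA}F)\circ\Phi .
$$

As $t\downarrow0$, they are uniformly bounded and converge in $L^2$ to $(f\circ\Phi)^2$. The right-hand sides converge in $L^1$ to $F\circ\Phi$. By (B.4), the $v^{(t)}$ also converge weakly in $H^1_{\rm loc}$. Hence

$$
-\nabla\cdot\tilde c\nabla(f\circ\Phi)^2=F\circ\Phi .
$$

By the product rule in $W$, the left-hand side equals $2(fAf)\circ\Phi-2\tilde\Gamma(f\circ\Phi)$. Therefore $\tilde\Gamma(f\circ\Phi)=\Gamma(f)\circ\Phi$. Density and polarization give the first claim, and the coordinate functions give the second.

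(c) Let $\kappa=|\det D\Phi^{-1}|$ on $O$, and let $\varphi\in C_c^\infty(O)$. Test (a) with $\varphi\circ\Phi$ on $\tilde O$, use (b), and change variables. This gives

$$
\int\kappa\,\Gamma(f,\varphi)=\int\kappa\varphi\,Af\qquad\text{for all }f\in D(A).
$$

Thus $|\langle\kappa\varphi,Af\rangle|\le C\|A^{1/2}f\|_2$. Taking for $f$ the spectral truncations of $\kappa\varphi$ shows that $\kappa\varphi\in D(A^{1/2})=H^1(V)$. So $\kappa\in H^1_{\rm loc}(O)$, and the identity becomes $\int\varphi\,\Gamma(f,\kappa)=0$. By density, this holds for the coordinate functions $f$. Hence $c\nabla\kappa=0$ in $O$. ∎

### B.3 The monitored region and the isotropic case

If $\tilde\Sigma$ is controllable, then $\tilde x\mapsto\tilde H_{\tilde x}$ is also injective, so $\Phi$ is a homeomorphism of the closures. A Lipschitz domain is the interior of its closure. Invariance of domain therefore gives $\Phi(\tilde V_R)=V_R$.

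Lemma 1(b), applied in both directions, shows that $\Phi$ and $\Phi^{-1}$ have bounded derivatives. They are therefore Lipschitz. By (B.3), $\Phi(\tilde V^*)=V^*$. By Lemma 1(c), the Jacobian is constant, and its value is $|V^*|/|\tilde V^*|=J$. This proves (8), and (9) follows from (B.2). Item 1 is proved.

If $c$ and $\tilde c$ are scalar, (8) forces $D\Phi D\Phi^\top=J^{2/n_d}\mathbb I$. Then $J^{-1/n_d}\Phi$ and its inverse are locally 1-Lipschitz, so they preserve distances locally. On a connected open set, such a map is the restriction of a Euclidean isometry. The same argument applies to the extension constructed below. This proves item 3.

### B.4 Controllability of a smooth competitor

Let both reservoirs be smooth, with only $\Sigma$ assumed controllable. For $f\in C_c^\infty(V)$, Lemma 1(a) applies to every $A^kf$. By interior regularity, $f\circ\Phi$ is smooth. Hence $\Phi$ is smooth on $\tilde V_R\cap\Phi^{-1}(V)$, where it is a local diffeomorphism by Lemma 1(b).

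By (B.3) and continuity, $\Phi$ maps the closure of $\tilde V^*$ into $\overline{V^*}\subset V$. Since $\Phi$ is open there, $\Phi(\tilde V^*)\subset V^*$. The open set $\tilde V_R\cap\Phi^{-1}(V^*)$ lies in $\tilde V^*$ up to a null set, so it does not meet $\partial\tilde V^*$.

Thus $\Phi:\tilde V^*\to V^*$ is a proper local diffeomorphism, and hence a covering. It is a diffeomorphism because $V^*$ is simply connected and $\tilde V^*$ is connected. By Lemma 1(c) and (B.3), it carries $\tilde m|_{\tilde V^*}$ to $m|_{V^*}$. Therefore

$$
\|\tilde\psi_\lambda\|_2^2=\langle\tilde b,\tilde\psi_\lambda\rangle=\langle b,\psi_\lambda\rangle=\|\psi_\lambda\|_2^2 .
$$

Consequently, $U\psi_\lambda=\tilde\psi_\lambda$ defines an isometry $U:L^2(V,m)\to L^2(\tilde V,\tilde m)$, and $Uf=f\circ\Phi$ on $\tilde V_R$. For $f\in L^2(V^*)$, the restriction of $Uf$ to $\tilde V^*$ already has norm $\|f\|_2$, so $Uf$ vanishes elsewhere. Hence the range of $U$ contains $L^2(\tilde V^*)$.

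The range is spanned by eigenfunctions of $\tilde A$, and so is its orthogonal complement. An eigenfunction in the complement would vanish on $\tilde V^*$, which elliptic unique continuation excludes. We conclude that $U$ is unitary, with

$$
UA=\tilde AU,\qquad U1=1,\qquad Ub=\tilde b .
$$

In particular, $\tilde\Sigma$ is controllable.

### B.5 Continuation to the whole reservoir

Let $\rho_O$ be the distance to a nonempty set $O$ in the Riemannian manifold $(V,c^{-1})$. It is bounded and continuous. We use two facts about $w_{tt}=\nabla\cdot c\nabla w$, for $O$ open.

- *Finite propagation* [26]. If $f\in L^2(O)$, then $\cos(t\sqrt A)f$ vanishes where $\rho_O>|t|$.
- *Tataru's unique continuation theorem* [27, 8]. A solution in $V\times(-r,r)$ that vanishes on $O\times(-r,r)$ vanishes where $|t|+\rho_O<r$. Only smoothness of $c$ near interior paths is required.

Together they give

$$
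L^2(\{\rho_O<r\})=\overline{\operatorname{span}}\,\{\cos(t\sqrt A)f:\ f\in L^2(O),\ |t|<r\}. \tag{B.5}
$$

Indeed, the first fact gives the inclusion $\supset$. If $g$ is orthogonal to the right-hand side, then $\cos(t\sqrt A)g$ vanishes on $O\times(-r,r)$. After mollification in time, the second fact gives $g=0$ on $\{\rho_O<r\}$.

Call an open set $O\subset V$ *matched* if $UL^2(O)=L^2(\tilde O)$ for some open $\tilde O\subset\tilde V$. Let $M_f$ denote multiplication by $f$. Let $\mathcal C$ be the set of bounded continuous real functions $f$ on $V$ for which $UM_fU^{-1}=M_{\tilde f}$ with $\tilde f$ bounded and continuous. It is a uniformly closed unital algebra.

If $f\in\mathcal C$, then $\{f>0\}$ is matched, since $U$ intertwines the spectral projections of $M_f$ and $M_{\tilde f}$. Conversely, let $O\ne\emptyset$ be matched. By (B.5) in both reservoirs, $U$ intertwines the spectral projections of multiplication by $\rho_O$ and by $\tilde\rho_{\tilde O}$. Hence $\rho_O\in\mathcal C$.

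Let $G$ be the open set of points having a neighborhood all of whose open subsets are matched. By Section B.4, $G\supset V^*$. Taking uniform limits of distances to small balls, we have $\rho_p\in\mathcal C$ for every $p\in\overline G\cap V$.

Fix such a point $p$, and let $O=\{\rho_p<r\}$ be a small, relatively compact, strongly convex geodesic ball. The functions $\rho_{p'}$, with $p'$ in the nonempty open set $G\cap O$, separate the points of $O$. To see this, suppose that $x,x'\in O$ are equidistant from all these $p'$. Differentiating in $p'\ne x,x'$ shows that the geodesics from $p'$ to $x$ and to $x'$ have the same direction. They also have the same length, so $x=x'$.

The functions $(r-\rho_p)_+$ and $(r-\rho_p)_+\rho_{p'}$ thus belong to $\mathcal C\cap C_0(O)$, separate the points of $O$, and have no common zero there. By the Stone–Weierstrass theorem, $C_0(O)\subset\mathcal C$. Every open subset of $O$ is therefore matched, and $p\in G$. Since $V$ is connected, $G=V$. A partition of unity now gives $C_c(V)\subset\mathcal C$.

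Applying $UM_f=M_{\tilde f}U$ to the constant one shows that $\tilde f=Uf$. Thus $U(fg)=Uf\,Ug$ for $f\in C_c(V)$ and $g\in L^2(V)$. By bounded approximation, this holds for all bounded $f$, and then $\|Uf\|_\infty=\|f\|_\infty$.

Since $U\mathcal S=\tilde{\mathcal S}$, the map $U$ is an algebra isomorphism of $C(\overline V)$ onto $C(\overline{\tilde V})$. It is therefore composition with a homeomorphism $\overline{\tilde V}\to\overline V$. This homeomorphism extends $\Phi$, carries $\tilde m$ to $m$, and satisfies (B.1) everywhere. The argument of Section B.3, with $W=\tilde V$ in Lemma 1, shows that it is bi-Lipschitz and satisfies (8). This proves item 2.

Finally, a map as in item 2 preserves the normalized measures and the energy forms, and satisfies $\tilde b=b\circ\Phi$. Hence $\tilde H_{\tilde x}=H_{\Phi(\tilde x)}$, and (9) gives $\tilde\mu=\mu$. ∎

## Appendix C. Proof of Theorem 3

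We first construct one controllable diffusivity, and then propagate the property along segments. We use the Rellich–Kato theorem [28, Chapter VII]: along a segment of uniformly elliptic coefficients, $A$ has a complete orthonormal family of eigenfunctions that depend analytically on the parameter, as do their eigenvalues. The dependence is analytic in $H^1$, since $(A+1)^{-1}:L^2\to H^1$ is analytic.

Let $X$ be the set of positive smooth functions on a closed ball containing $\overline V$. It is open in a Fréchet space, so it is a Baire space. Number the eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ with multiplicity. For $k\ge1$, let $X_k$ be the open set of $c\in X$ for which $\lambda_k$ is simple and its eigenfunction is not orthogonal to $b$. We show that $X_k$ is dense.

Two facts will be used. First, by unique continuation, an eigenfunction with positive eigenvalue has nonzero gradient on a dense subset of $V$.

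Second, let $v_\tau$ be complex eigenfunctions for $c+\tau\eta$, with differentiable eigenvalues $\Lambda_\tau$, and suppose that $v_\tau\to v_0$ weakly in $H^1$. For any eigenfunction $v$ of $c$ with eigenvalue $\Lambda_0$, subtracting the weak equations and dividing by $\tau$ gives

$$
\dot\Lambda_0\int v_0v=\int\eta\,\nabla v_0\cdot\nabla v . \tag{C.1}
$$

The products here are bilinear.

### C.1 Simple eigenvalues

In a given nonempty open subset of $X$, choose $c$ minimizing the multiplicity of $\lambda=\lambda_k$. By upper semicontinuity, the multiplicity is constant near $c$. Suppose that it is at least two.

Take real orthonormal eigenfunctions $\phi_1,\phi_2$, and put $f=\phi_1+i\phi_2$. Along any line $c+\tau\eta$, the pair has an analytic orthonormal continuation, which defines $f_\tau$. Since $\int f^2=0$ and $\eta$ is arbitrary, (C.1) gives $\nabla f\cdot\nabla f=0$. The same reasoning applies at every nearby coefficient, so $\nabla f_\tau\cdot\nabla f_\tau=0$.

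By the product rule, $f_\tau^2$ is an eigenfunction with eigenvalue $2\lambda_\tau$. The $f_\tau$ are uniformly bounded, so $f_\tau^2\to f^2$ weakly in $H^1$. Applying (C.1) to the pairs $(f,\bar f)$ and $(f^2,\bar f^2)$, we get

$$
\dot\lambda\int|f|^2=\int\eta\,|\nabla f|^2,\qquad 2\dot\lambda\int|f|^4=4\int\eta\,|f|^2|\nabla f|^2 .
$$

As $\eta$ is arbitrary and $\nabla f\ne0$ on a dense set,

$$
|f|^2\equiv\frac{\int|f|^4}{2\int|f|^2}.
$$

Thus $|f|^2$ is a positive constant equal to half of itself. This contradiction shows that $\lambda_k$ is simple on a dense open subset of $X$.

### C.2 Excitation by the well

Suppose that $\lambda=\lambda_k$ is simple and that its normalized eigenfunction satisfies $\langle b,\phi\rangle=0$ throughout a nonempty open subset of $X$. At any point of this set, solve $(A-\lambda)w=b$ with $w\perp\phi$. Differentiate the eigenvalue equation along $c+\tau\eta$ and test with $w$. This gives

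$$
0=\langle b,\dot\phi\rangle=-\int\eta\,\nabla\phi\cdot\nabla w\,dm .
$$

Hence $\mathcal Xw=0$, where $\mathcal X=\nabla\phi\cdot\nabla$ is a smooth vector field in $V$. Since $w\in H^2_{\rm loc}$ and the commutator $[\mathcal X,A]$ has order two,

$$
\mathcal Xb=(A-\lambda)\mathcal Xw+[\mathcal X,A]w\in L^2_{\rm loc}(V).
$$

But $\mathcal Xb$ is a nonzero multiple of the surface measure on $\partial V^*$, weighted by the normal derivative of $\phi$. This derivative must therefore vanish. As $\phi|_{V^*}\ne0$, the number $\lambda$ is a Neumann eigenvalue of $-\nabla\cdot c\nabla$ on $V^*$.

Now take a nonzero $\eta\ge0$ supported in $V\setminus\overline{V^*}$. The discrete Neumann spectrum of $V^*$ does not depend on $\tau$, whereas $\dot\lambda=\int\eta|\nabla\phi|^2dm>0$. This is a contradiction. Hence $X_k$ is dense, and Baire's theorem gives a controllable $c_1\in\bigcap_kX_k$.

### C.3 Propagation along segments

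Let $(\lambda_j(\tau),\phi_j(\tau))$ be the complete analytic family of eigenpairs for $(1-\tau)c+\tau c_1\mathbb I$. The functions $\lambda_j-\lambda_l$, $j\ne l$, and $\langle b,\phi_j\rangle$ are analytic on $[0,1]$ and nonzero at $\tau=1$. Each has finitely many zeros. Outside the countable union of these zeros, the diffusivity is controllable.

Each class in Theorem 3 is convex and contains $c_1\mathbb I$, so density follows. The conditions defining $X_k$ are open in the uniform topology, which gives the $G_\delta$ property. ∎

## Appendix D. Proof of Theorem 4

By compactness, the bounds of Assumption 2 are uniform on $\mathcal K$. So are the constants in (A.1) and in the Hölder estimate behind (4), which depend only on $V$ and the ellipticity bounds.

Let $\Sigma_k\to\Sigma'$ in $\mathcal K$. The energy forms converge, so $e^{-tA_k}b\to e^{-tA'}b$ in $L^2$ for each $t>0$. By the Hölder estimate, this convergence is uniform on $\overline V$. Dominated convergence and (A.1) then give

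$$
\int_0^\infty\|e^{-tA_k}b-e^{-tA'}b\|_\infty\,dt\longrightarrow0 .
$$

Thus $\Delta_q(x,\tau)$ converges uniformly in $x$, $\tau$ and $q\in\mathcal Q_L$. By (6),

$$
\sup_{q\in\mathcal Q_L}\|\mathcal R_k(q)-\mathcal R'(q)\|_\infty\longrightarrow0 . \tag{D.1}
$$

Fix a realization for which Theorem 1 holds. Then $E_t(\hat\Sigma_t)\le C_0:=\sup_sE_s(\Sigma)+1$ for all $t$. Let $\Sigma'$ be a limit point of $\hat\Sigma_t$ as $t\to\infty$. For fixed $i$ and $r$, the quotient in (7) is continuous on $\mathcal K$ by (D.1). Hence $\sup_tE_t(\Sigma')\le C_0$, and $\Sigma'$ has signature $\mu$.

By Theorem 2, $\Sigma'$ and $\Sigma$ are related by a similarity with $J=1$ that preserves $V$, $V_R$ and $V^*$. By Assumption 6 it is the identity, and (8)–(9) give $\Sigma'=\Sigma$. Compactness now yields $\hat\Sigma_t\to\Sigma$. The convergence of $\hat R-R$ follows from (D.1) and (A.2). ∎
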